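\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Traveling salesman problem across thinly populated cities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ nodes be distributed independently and uniformly across a square array of $N$ cities that are small compared with their spacing (a ratio of at most $1/N$ suffices). Suppose that $n\sim MN\log N$ with $0<M<1$, so that some cities are empty. We show that the fluctuations of the shortest tour undergo a phase transition in $M$. For all but at most five values of $M$, the centred and scaled length converges in distribution. The limit is Gaussian below a critical value $M_c\in[1/15,1/7]$ and is a non-Gaussian, skew-normal law above it. For $M>1/7$ the limit is explicit.

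The proof also shows that on the square lattice with vacancy density $q\to0$, the optimal length per occupied site is $1+4(\sqrt2-1)q^3+O(q^4)$. Dhar, Barma, Chakrabarti and Taraphder (1987) had obtained the upper bound $1+O(q^{3/2})$. For an $L\times L$ grid with $L$ even and $q\le L^{-1/2-\delta}$, we obtain an exact formula for the optimal length, valid with high probability. We deduce the limiting probability that this grid stays Hamiltonian when order $L^{4/3}$ random sites, equally many of each colour, are deleted.

\vspace{0.1in}\noindent\textbf{Key words:} Traveling salesman problem, empty cities, diluted lattice, non-Gaussian limit, Hamiltonian cycles.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 60D05, 60F05; Secondary: 05C45, 90C27.
\end{abstract}

\section{Introduction}\label{intro}

The random Euclidean Traveling Salesman Problem (TSP) concerns the shortest cycle through $n$ random nodes. For uniform nodes in the unit square, Beardwood et al (1959) showed that its length is asymptotic to $\beta\sqrt n$ for a constant $\beta$, and Rhee and Talagrand (1989) showed that the deviations from the mean are subgaussian. Recently Su (2026) proved a central limit theorem. It holds for every fixed distribution on the square whose absolutely continuous part has an almost everywhere positive density.

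Ganesan (2018) considered distributions that change with $n$. There the nodes lie in $N$ small squares, called cities, placed on a lattice. He determined the order of the optimal length and proved concentration when travel between the cities is negligible and the cities are dense. His conditions imply $n/N\ge M\log n$ with $M$ large, so that with high probability no city is empty.

In this paper we study the opposite situation, where travel between the cities dominates and some cities are empty. The optimal length is then governed by the TSP on a randomly diluted square lattice, a model that goes back to Chakrabarti (1986). Let $\alpha(q)$ be its optimal length per occupied site when the vacancies have density $q$. Using a gas of kinks and antikinks, Dhar et al (1987) found that $\alpha(q)\le1+O(q^{3/2})$. We know of no later improvement; see Chakraborti and Chakrabarti (2000) for numerical work. The underlying difficulty is to decide when a grid with holes has a Hamiltonian cycle. This is NP-complete in general (Itai et al (1982)). It is understood for grid graphs without holes (Umans and Lenhart (1997)) and for rectangles with at most two missing sites (see Xie (2025)).

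We show that when $q$ is polynomially small in the size of the lattice, the problem splits into local problems coupled by a single constraint, which comes from the chessboard colouring. This gives the true order of $\alpha(q)-1$. It also gives the limit law of the tour length, which need not be Gaussian.

\subsection*{Model Description}
\subsubsection*{Structure of the cities}
Place $N=L^2$ squares of size $r_n\times r_n$ in a regular $L\times L$ array in the unit square, with gaps of width $s_n$ between neighbours. Thus $Lr_n+(L-1)s_n=1$. These squares are the \emph{cities}. We index them by
\[\Lambda=\{1,\ldots,L\}^2\subset\Z^2 .\]

\subsubsection*{Nodes in the cities}
Let $X_1,\ldots,X_n$ be independent and uniform on the union of the cities. Let $TSPC_n$ be the minimum Euclidean length of a cycle containing all of them, and put
\begin{equation}\label{sigma}
q_n=e^{-n/N},\qquad \sigma_n=(r_n+s_n)\sqrt{Nq_n}.
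\end{equation}
Throughout, $\xi_1$ and $\xi_2$ are independent standard normal variables.

\begin{Theorem}\label{thm1}
There is a nondecreasing step function $\gamma$ on $(0,1)$, whose jumps lie in $\{\frac1{15},\frac1{13},\frac1{11},\frac19,\frac17\}$ and which satisfies
\begin{equation}\label{gamvals}
\gamma(M)=0\ \text{ for }M\le\tfrac1{15},\qquad \gamma(M)=\sqrt2-1\ \text{ for }M>\tfrac17,
\end{equation}
such that the following holds. Suppose that $M\in(0,1)$ is not a jump of $\gamma$ and that
\begin{equation}\label{cond}
\frac{n}{N\log N}\longrightarrow M\quad\text{and}\quad\frac{r_n}{s_n}\sqrt{\frac n{q_n}}\longrightarrow0
\end{equation}
as $n\to\infty$. Then
\begin{equation}\label{limit}
\frac{TSPC_n-\E\,TSPC_n}{\sigma_n}\longrightarrow\xi_1+\gamma(M)\Big(|\xi_2|-\sqrt{2/\pi}\Big)\quad\text{in distribution.}
\end{equation}
\end{Theorem}

Given the first condition in (\ref{cond}), the second holds whenever $r_n\le s_n/N$. The limit is Gaussian if $\gamma(M)=0$. Otherwise it is a skew-normal law with positive third cumulant. The transition therefore occurs at $M_c=\sup\{M:\gamma(M)=0\}\in[\frac1{15},\frac17]$. The function $\gamma$ is defined by the variational formulas (\ref{gk}) and (\ref{gamma}). We do not evaluate it on $(\frac1{15},\frac17]$, and so we do not decide which of the five listed values equals $M_c$.

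The mechanism is as follows. Colour the cities like a chessboard. Steps between neighbouring cities alternate colours, while the numbers of occupied cities of the two colours differ by about $\sqrt{Nq_n}\,|\xi_2|$. Each unit of this imbalance can be paid for with a diagonal step, at extra length $\sqrt2-1$ in lattice units. A group of $k$ nearby empty cities may offer a lower price. There are of order $Nq_n^k$ such groups, and they far outnumber the imbalance when $M<1/(2k-1)$.

\subsection*{The diluted lattice}
Declare each site of $\Lambda$ \emph{vacant} independently with probability $q<1$, and let $V$ be the set of the other sites. Let $T(V)$ be the minimum Euclidean length of a spanning cycle on $V$, with $T(V)=0$ if $|V|\le2$, and let
\[\alpha(q)=\lim_{L\to\infty}\frac{\E\,T(V)}{\E|V|}.\]
For $x=(x_1,x_2)$ put $\chi(x)=(-1)^{x_1+x_2}$. Call $x$ \emph{even} or \emph{odd} according as $\chi(x)=1$ or $-1$, and write $\chi(S)=\sum_{x\in S}\chi(x)$. Two sites are \emph{neighbours} if their Euclidean distance is one.

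\begin{Theorem}\label{thm2}
$(a)$ As $q\to0$, the function $\alpha$ has an asymptotic expansion to all orders in integer powers of $q$, and
\begin{equation}\label{alpha}
\alpha(q)=1+4(\sqrt2-1)q^3+O(q^4).
\end{equation}
$(b)$ Fix $\delta>0$, let $L\to\infty$ through even values, and suppose that $q\le L^{-1/2-\delta}$. Let $P$ be the set of sites of $V$ with exactly one neighbour in $V$. With probability tending to one,
\begin{equation}\label{exact}
T(V)=|V|+(\sqrt2-1)\big(|P|+|\chi(V\setminus P)|\big).
\end{equation}
$(c)$ Let $L\to\infty$ through even values. Delete $t$ even and $t$ odd sites of $\Lambda$ uniformly at random, where $2t/L^{4/3}\to\lambda\in[0,\infty)$. Then
\begin{equation}\label{ham}
\Prob(\text{the remaining grid graph is Hamiltonian})\longrightarrow e^{-4\lambda^3}.
\end{equation}
\end{Theorem}

Several ingredients of the proofs have precedents. The wires along which we move colour imbalance play the role of the kink trajectories of Dhar et al (1987). Colour imbalance is also central to the study of matchings on diluted lattices by Basu et al (2016) and Bhola et al (2022). Merging the cycles of a $2$-factor across unit squares is standard; see Umans and Lenhart (1997). The passage from discrepancy bounds to bounded flows follows ideas of Ajtai et al (1984), Laczkovich (1992) and Marks and Unger (2017). The main new step is Lemma~\ref{route}, which joins arbitrary local solutions, suitably separated and balanced, into one cycle at no extra cost.

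Section~\ref{prelim} contains the local analysis, the joining construction and the resulting approximation of $T(V)$. Theorems~\ref{thm1} and~\ref{thm2} are proved in Sections~\ref{pf1} and~\ref{pf2}.

\section{Preliminary estimates}\label{prelim}

From now on $a=\sqrt2-1$. The length $|e|$ of an edge is Euclidean. All other distances and diameters are in the supremum norm.

\subsection*{Cost and charge}
For an edge $e=xy$ between distinct sites of $\Z^2$, define its \emph{cost} and \emph{charge} by
\[c(e)=|e|-1,\qquad m(e)=\tfrac12\big(\chi(x)+\chi(y)\big).\]
The cost and charge of a graph are the sums over its edges. Unit edges have zero cost and zero charge. All other edges are called \emph{long}, and they satisfy $c(e)\ge a\ge a|m(e)|$. A spanning cycle $\tau$ on $V$ satisfies
\begin{equation}\label{cons}
\text{length}(\tau)=|V|+c(\tau),\qquad m(\tau)=\chi(V).
\end{equation}

Let $H\subset\Z^2$ be finite. A \emph{filling} of $H$ is a graph on $\Z^2\setminus H$ with all degrees equal to two, no cycle, and finitely many long edges. Let $c(H)$ be the least cost of a filling. Joining consecutive sites of $\Z^2\setminus H$ in each row shows that $c(H)\le|H|$. The minimum is attained because only finitely many costs lie below any given bound.

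Choose optimal fillings $F_H$ so that $F_{H+x}=F_H+x$ for all $x\in\Z^2$, and put $m(H)=m(F_H)$. Then
\begin{equation}\label{cov}
m(H+x)=\chi(x)m(H),\qquad |m(H)|\le c(H)/a\le3|H|.
\end{equation}
The lowest price of charge offered by $k$ vacancies is
\begin{equation}\label{gk}
g_k=\inf\left\{\frac{c(F)-c(H)}{|m(F)-m(H)|}:\ |H|\le k,\ F\text{ a filling of }H,\ m(F)\ne m(H)\right\}.
\end{equation}
The sequence $g_k$ is nonnegative and nonincreasing. It does not depend on the choice of the $F_H$: if some $H$ with $|H|\le k$ has optimal fillings of different charges, then $g_k=0$ for every choice.

Call a set of three neighbours of a site $v$ a \emph{trap} with \emph{centre} $v$.

\begin{Lemma}\label{small}
If $|H|\le3$ and $H$ is not a trap, then $c(H)=m(H)=0$. If $H$ is a trap with centre $v$, then $c(H)=a$ and $m(H)=\chi(v)$. The empty set has a filling $F^\circ$ whose only long edge is a diagonal at the origin. Moreover,
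\begin{equation}\label{gvals}
g_0=g_1=g_2=g_3=a\quad\text{and}\quad g_8=0 .
\end{equation}
\end{Lemma}

\emph{Proof of Lemma~\ref{small}}: We first describe a way to build fillings of cost zero. The \emph{level} of $(x,y)$ is $x+y$ and its \emph{position} is $x-y$. The unit edges between levels $t$ and $t+1$ form a doubly infinite path $\mathcal Z_t$, ordered by position. Call a finite subset of $\mathcal Z_t$ \emph{alternating} if its consecutive members lie on different levels. Subpaths are alternating, and so are sets with at most one site on each level. After an alternating set is deleted, every finite piece of $\mathcal Z_t$ has an even number of sites. So what remains has a perfect matching.

Let $\Gamma$ be empty, or consist of two disjoint finite lattice paths avoiding $H$. In the latter case we require that the endpoints of one path lie on the highest level met by $\Gamma$, and those of the other on the lowest. From each $\mathcal Z_t$ delete the sites of $H$, the interior sites of the paths, and the endpoints whose edge in $\Gamma$ belongs to $\mathcal Z_t$.

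\smallskip\noindent
$(z)$ If all the deleted sets are alternating, then $\Gamma$ together with perfect matchings of the remainders is a filling of $H$ of cost zero.
\smallskip

Indeed, all degrees are two, and each site that is not interior to $\Gamma$ has one edge to the level above and one to the level below. The highest site of a cycle would therefore be interior to a path of $\Gamma$. But from the endpoints of these paths the graph continues upward, or downward, forever. This proves $(z)$.

\emph{At most three vacancies.} If the sites of $H$ have distinct levels, use $(z)$ with $\Gamma=\emptyset$. If they have distinct positions, reflect first. In the remaining case, up to lattice symmetries,
\[H=\{(0,0),(i,i),(-j,j)\},\qquad i\ge j\ge1.\]
If $i\ge2$, let $\Gamma$ consist of the paths
\[(0,2),(0,1),(1,1)\qquad\text{and}\qquad(-2,0),(-1,0),(-1,-1).\]
The sets deleted from $\mathcal Z_{-1}$ and $\mathcal Z_0$ have positions $-2j,-1,0$ and are alternating. Those deleted from $\mathcal Z_{-2}$ and $\mathcal Z_1$ are subpaths. All the others have at most one site. Hence $c(H)=0$, and so $m(H)=0$.

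If $i=j=1$, then $H$ is a trap with centre $v=(0,1)$. The filling of $\{(0,0),(1,1)\}$ given by $(z)$ with $\Gamma=\emptyset$ contains the path $(0,1),(-1,1),(-1,0)$. Replacing this path by a diagonal gives a filling of $H$ of cost $a$. Conversely, every filling $F$ of $H$ has a long edge $e$ at $v$. Either $m(e)=\chi(v)$, or $m(e)=0$ and $c(e)\ge\sqrt5-1>2a$. In both cases
\begin{equation}\label{pend}
c(e)\ge a+a|m(e)-\chi(v)|.
\end{equation}
Adding the other edges gives $c(F)\ge a+a|m(F)-\chi(v)|$. Thus $c(H)=a$ and $m(H)=\chi(v)$. Together with the bound $c(F)\ge a|m(F)|$ for the other sets, this also shows that $g_3\ge a$.

The filling of $\{(0,0)\}$ given by $(z)$ contains the edge from $(-1,1)$ to $(-1,0)$. Inserting the origin into this edge gives $F^\circ$, of cost $a$ and charge $1$. Hence $g_0\le a$.

\emph{Eight vacancies.} Let $H=\{(-2,0),(0,0),(1,0),(3,0),(0,\pm2),(1,\pm2)\}$. Let $O$ be the ring of ten sites surrounding $(0,0)$ and $(1,0)$. In the picture, $H$ is marked by $\times$ and $O$ by $\bullet$.
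\[\begin{array}{cccccc}
\cdot&\cdot&\times&\times&\cdot&\cdot\\
\cdot&\bullet&\bullet&\bullet&\bullet&\cdot\\
\times&\bullet&\times&\times&\bullet&\times\\
\cdot&\bullet&\bullet&\bullet&\bullet&\cdot\\
\cdot&\cdot&\times&\times&\cdot&\cdot
\end{array}\]
Every edge of the ring has an end with only two neighbours outside $H$. A filling of cost zero would contain the whole ring, so $c(H)\ge a$.

The set $H\cup O$ consists of the sites whose level and position both lie in $[-2,3]$. Apply $(z)$ to $(H\cup O)\setminus\{(-1,1)\}$, taking for $\Gamma$ the path
\[(2,3),(2,2),(3,2),(3,1),(4,1)\]
and its image under $(x,y)\mapsto(1-x,-y)$. Every deleted set is empty or a subpath. The resulting filling contains the edge from $(-1,1)$ to $(-1,2)$, because $(-1,1)$ has only two available neighbours. Replace this edge by the path that runs from $(-1,1)$ through all of $O$ to $(0,1)$, followed by the diagonal to $(-1,2)$. This is a filling of $H$ of cost $a$ and charge $-1$.

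The reflection $(x,y)\mapsto(1-x,y)$ preserves $H$ and exchanges the colours. So $H$ also has an optimal filling of charge $+1$, and $g_8=0$. \qed

\subsection*{A local lower bound}
For $|\mu|\le a$ put $w_\mu(e)=c(e)-\mu m(e)\ge0$. Here $\mu$ is a Lagrange multiplier for the constraint in (\ref{cons}). For a nonempty finite set $H$, let $Q_i(H)$ be the set of sites within distance $i$ of the smallest rectangle containing $H$.

\begin{Lemma}\label{lower}
Suppose that $|\mu|\le g_k$ and $|\mu|<a$. There is $R=R(k,|\mu|)$ such that the following holds. If $1\le|H|\le k$ and $Q_{R+1}(H)\setminus V=H$, then every spanning cycle $\tau$ on $V$ satisfies
\begin{equation}\label{loc}
\frac12\sum_{x\in Q_R(H)}\ \sum_{e\in\tau:\,x\in e}w_\mu(e)\ \ge\ c(H)-\mu m(H).
\end{equation}
\end{Lemma}

\emph{Proof of Lemma~\ref{lower}}: Let $\theta=1-|\mu|/a$, so that $w_\mu\ge\theta c$, and take an integer $R>14k/\theta$. The right side of (\ref{loc}) is at most $2k$, so we may assume that the left side is too. The long edges with an end in $Q_R(H)$ then have total cost at most $4k/\theta$. Since $|e|\le(\sqrt2/a)c(e)$ for long edges, their total length is at most $14k/\theta$. An edge $e$ leaves $Q_i(H)$ for at most $|e|$ values of $i$. Hence for some $1\le i\le R$, only unit edges of $\tau$ leave $Q_i(H)$.

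The edges of $\tau$ meeting $Q_i(H)$ form a nonempty family of paths, which we extend to a filling. The ring $Q_{i+1}(H)\setminus Q_i(H)$ is a lattice cycle, and each of its sites receives at most one edge from inside. Add all edges of this ring. For each receiving site $x$, delete the edge from $x$ to its clockwise successor $x^+$, and give $x^+$ a unit edge leaving $Q_{i+1}(H)$. All sites of the ring now have degree two. Each piece of the ring joins one inward edge to one outward edge, so the paths have only been prolonged.

Repeating this forever gives a filling $F$ of $H$ whose long edges are those of $\tau$ inside $Q_i(H)$. The left side of (\ref{loc}) is at least
\[c(F)-\mu m(F)\ge c(H)+g_k|m(F)-m(H)|-\mu m(F)\ge c(H)-\mu m(H).\]
\qed

\subsection*{Patches and wires}
In this subsection $L$ is even. Partition $\Lambda$ into $2\times2$ squares, called \emph{blocks}. Two adjacent blocks $B,B'$ are joined by two unit edges. The one with its odd end in $B$ is the \emph{arc} from $B$ to $B'$, and the other is the arc from $B'$ to $B$.

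A \emph{wire} is a directed path or cycle of blocks. The arc entering one of its blocks ends at an even site, and the arc leaving starts at an odd site. These two sites are the ends of a side of the block, and we join them by the other three sides. In this way a wire is covered by a lattice path or cycle of cost zero.

A \emph{patch} consists of a rectangle of blocks (its \emph{core}), a subset $H$ of the core (its vacancies), and an acyclic graph. We require that the graph avoids $H$, that all other sites of the core have degree two, that every edge meets the core, and that the edges leaving the core are unit edges. These last edges are arcs. The \emph{flux} $\varphi$ of the patch is the number directed outward minus the number directed inward. Summing $2\chi$ over the core with $H$ removed gives $-2\chi(H)=2m-\varphi$, where $m$ is the charge of the graph. Thus
\begin{equation}\label{flux}
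\varphi=2m+2\chi(H).
\end{equation}
A block outside the core is \emph{single} or \emph{double} if it meets one or two edges of the patch, respectively.

Group the blocks into \emph{tiles} of $9\times9$ blocks, enlarging the tiles of the last row and column to absorb the remainder. The \emph{gate} of a side of a tile is the fifth block along it, counted from the left or from the bottom. We enclose each patch in a rectangle of tiles, called its \emph{zone}, and lay disjoint wires in the zone, outside the core, with the following properties.

\smallskip\noindent
$(w1)$ Each single block is joined by a wire to its own gate on the rim of the zone, facing a tile outside the zone. The wire is directed like the arc at the single block. No wire meets a double block.

\smallskip\noindent
$(w2)$ Call a block \emph{free} if it belongs to no core and no wire. Each free block of the zone is connected, through free blocks of the zone, to a corner block of a tile outside the zone.
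\smallskip

The \emph{size} of a zone is the number of tiles along its longer side. We use two kinds of patches.

\emph{Ordinary patches.} Given a filling of $H$, take as core the smallest rectangle of blocks containing $H$ and all long edges, and keep the edges that meet it. If the core is $[x_1,x_2]\times[y_1,y_2]$ in block coordinates, its complement is partitioned into the quadrants
\[\{x\ge x_1,y>y_2\},\quad\{x>x_2,y\le y_2\},\quad\{x\le x_2,y<y_1\},\quad\{x<x_1,y\ge y_1\}.\]
Number the single blocks above the core from right to left. From the $i$th, run a wire up to the middle of the $i$th row of tiles above that block, and then to the right. Use the rotated construction in the other three quadrants. The zone is the smallest rectangle of tiles containing the core, the blocks adjacent to it and all turning points. Stop the wires at its rim. This gives $(w1)$, and the size of the zone is bounded in terms of the core.

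For $(w2)$, start at a free block of the first quadrant and move up. We either reach the rim or arrive just below the horizontal part of a wire. In the second case we can move right to the rim. On the rim only gates are occupied by wires, so we can continue to the corner of a tile and step outside. The other quadrants are treated in the same way.

\emph{Edge patches.} These serve for an isolated vacancy near a side of $\Lambda$, say the bottom side. The core is the block containing the vacancy. Its other three sites form a path with one end in each column. Prolong this path by one edge to the left and one to the right. The zone consists of the tile containing the core and its left and right neighbours. Run the two wires horizontally to the fifth columns of these neighbours, and then up to the gates. A free block above the horizontal parts and between the vertical parts is connected to an upper corner of the middle tile. Every other free block can move horizontally to an end of the zone. So $(w1)$ and $(w2)$ hold.

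In the next lemma and its proof, distances between tiles and zones are measured in the array of tiles.

\begin{Lemma}\label{route}
Given integers $A,K\ge1$, there is an integer $W\ge12AK$ such that the following holds for all large even $L$. Consider a family of patches, each with a marked site in its core and a zone of size at most $K$. Assume:

\smallskip\noindent
$(r1)$ Every tile is within distance $20W$ of at most $A$ zones.

\smallskip\noindent
$(r2)$ If a zone $Z'$ is within distance $10W$ of a zone $Z$, possibly with $Z'=Z$, then the distance from $Z$ to every other zone exceeds $12A\,\mathrm{size}(Z')$.

\smallskip\noindent
$(r3)$ Every zone is at distance more than $W$ from each side of $\Lambda$, except that the zone of an edge patch may be near its own side.

\smallskip\noindent
$(r4)$ The total flux is zero. For every rectangle of sites of diameter $\ell$, the total flux of the patches marked in it has absolute value at most $A+\ell/(\log L)^2$.

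\smallskip\noindent
Then $\Lambda$, with the vacancies of the patches removed, has a spanning cycle whose long edges are exactly those of the patches. If there are no edge patches, this cycle contains every side of a block that lies on the boundary of $\Lambda$.
\end{Lemma}

\emph{Proof of Lemma~\ref{route}}: Each gate in $(w1)$ determines a directed edge of the array of tiles, between a zone and its complement. Call these edges \emph{terminals}. A double block carries one arc in each direction. So the flux of a patch is the number of its outgoing terminals minus the number of its incoming ones.

\emph{Step 1: pairing the terminals.} Divide the array of tiles into $2^p\times2^p$ rectangular \emph{cells} with sides between $W$ and $2W$. Assign each patch and its terminals to the cell of its marked site, and let $b$ be the total flux in a cell. For large $L$, condition $(r4)$ bounds the absolute value of the sum of $b$ over a dyadic square of $2^i\times2^i$ cells by
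\[\beta_i=A+2^i/\log L.\]

Let $b_i$ be obtained by averaging $b$ over these squares, so that $b_0=b$ and $b_p=0$. The function $b_i-b_{i+1}$ is bounded by $2\beta_i4^{-i}$ and sums to zero on each dyadic square of side $2^{i+1}$. On a square of side $\ell$, a function of sum zero bounded by $\delta$ is the divergence of a flow bounded by $2\delta\ell$: equalize first along rows and then along columns. Therefore $b$ is the divergence of a flow between adjacent cells bounded by
\[8\sum_{i<p}\beta_i2^{-i}\le28A.\]
By the integrality theorem for flows, we may take this flow to be integer valued.

Decompose the flow into paths and discard the cycles. This pairs each outgoing terminal with an incoming one along a self-avoiding path of cells, possibly a single cell. By $(r1)$, each cell lies on at most $112A+4AK$ of these paths. This bound does not depend on $W$.

\emph{Step 2: edge-disjoint paths of tiles.} We reserve rows and columns of the array of tiles, each at a specified tile on it, subject to two rules. Lines reserved at tiles within distance $8W$ of each other are distinct. A line reserved at a tile meets no zone that is within distance $5W$ of that tile.

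First treat the terminals one at a time. Prolong a terminal of a zone $Z$ straight away from $Z$ up to some tile, and there reserve the perpendicular line. Call this prolongation a \emph{ray}. Let $d$ be the largest size of a zone within distance $10W$ of $Z$. There are at most $A$ such zones. Each meets at most $d$ lines of a given direction and has at most $4d$ terminals. So the rules exclude at most $5Ad$ lines, and the ray can be given length at most $6Ad\le W/2$. By $(r2)$ and $(r3)$, the rays stay in the array, avoid the other zones and are edge-disjoint.

Next, for each path of Step 1 and each cell on it, choose a tile of that cell, called a \emph{station}, and reserve its row and column. The number of excluded lines is bounded in terms of $A$ and $K$ alone. So the choice is possible if $W$ is large.

For each pair of terminals, follow the first ray, visit the stations in order, and follow the last ray. Pass from each ray end or station to the next by two perpendicular segments, one on a line reserved at each of the two tiles. Every such segment stays within distance $4W$ of the tile where its line was reserved. By the rules, it avoids all zones and shares no edge with a segment on a line reserved elsewhere. It also shares no edge with a ray, since the line of a ray meets the zone of that ray.

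After erasing loops, we have edge-disjoint directed paths that join the terminals in pairs through tiles outside the zones. Call the tiles outside the zones \emph{outer}. Each outer tile is entered through zero, one or two of its sides, and is left through equally many other sides.

\emph{Step 3: laying the wires.} Give the blocks of a tile coordinates starting from $(1,1)$. In an outer tile entered once, run a wire straight from the entry gate to $(5,5)$ and then straight to the exit gate.

A tile entered twice is $9\times9$, and its sides can be split into two adjacent pairs, each made of an entry and an exit. Up to reflection and direction, use the wire with straight pieces
\[(1,5)\to(3,5)\to(3,7)\to(5,7)\to(5,9)\]
and its image under a half turn of the tile. This may change the pairing of the terminals or create closed wires, which does not matter.

Take the edges of the patches, the edges covering the wires, and the four sides of every free block, omitting the side of a double block that faces the core. The result is a $2$-regular graph on the required set of sites, with the required long edges.

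\emph{Step 4: merging the cycles.} If two opposite sides of a unit square lie on different cycles, then replacing them by the other two sides merges these cycles. Call this a \emph{flip}.

Consider a passage of a wire through an outer tile, and let $B,B'$ be its first two blocks. On either side of the wire they are flanked by two free blocks $U,U'$. Flip between $U$ and $U'$ to obtain the $8$-cycle around $U\cup U'$. The wire goes straight through $B$. So along the side facing $U\cup U'$, it contains either a side of $B$ or the arc from $B$ to $B'$. Flip this edge with the parallel edge of the $8$-cycle. Do this on both sides of every passage. All these operations involve distinct edges.

For every other pair of adjacent free blocks, the two facing sides are still present, and each side belongs to only one pair. Go through these pairs and flip whenever the two sides lie on different cycles. Since cycles only merge, any two adjacent free blocks now lie on one cycle.

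The free blocks of an outer tile form one, two or three connected regions, and each passage has been joined to the regions on both its sides. Hence each outer tile lies on one cycle. Adjacent outer tiles lie on the same cycle, since their corner blocks are free. The outer tiles form a connected set by $(r2)$ and $(r3)$, so they all lie on one cycle $\tau$.

Every wire meets an outer tile, so it lies on $\tau$. The free blocks of the zones lie on $\tau$ by $(w2)$. A patch is acyclic, so each of its paths leads to a single or double block and also lies on $\tau$. Thus $\tau$ is spanning.

Finally, if there are no edge patches, all blocks along the boundary of $\Lambda$ are free, and no flip removes their boundary sides. \qed

\subsection*{Approximation of the optimal length}
We return to independent vacancies, with $L$ of either parity.

\begin{Lemma}\label{approx}
Fix $\epsilon\in(0,1)$, integers $j,k\ge0$, a number $\mu\in[0,a)$ with $\mu\le g_k$, and a number $\nu>g_j$. There are a constant $C$ and a polynomial $\psi(q)=4aq^3+O(q^4)$ such that the following holds for all large $L$. Suppose that $q\le L^{-\epsilon}$ and, if $j\ge1$, that $Lq^{j-1/2}\ge L^\epsilon$. Put $E_L=(1+Lq)(\log L)^2$. With probability at least $1-L^{-9}$,
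\begin{align}
T(V)&\ge|V|+L^2\psi(q)+\mu|\chi(V)|-CE_L-CL^2q^{k+1},\label{low}\\
T(V)&\le|V|+L^2\psi(q)+\nu|\chi(V)|+CE_L.\label{up}
\end{align}
\end{Lemma}

To prove Lemma~\ref{approx}, we first fix some constants, none of which depends on $L$ or $q$. The \emph{root} of a nonempty finite set is its lexicographically first site. By (\ref{gk}) there are a set $H^*$ with $|H^*|\le j$ and a filling $F^*$ of $H^*$ such that
\begin{equation}\label{star}
\Delta:=m(F^*)-m(H^*)\ne0,\qquad c(F^*)-c(H^*)\le\nu|\Delta|.
\end{equation}
If $H^*$ is empty we take $F^*=F^\circ$. Otherwise we translate so that the root of $H^*$ is the origin. Put
\[J=\lceil14/\epsilon\rceil,\qquad A=8J^2+16|\Delta|.\]

Consider the ordinary patches obtained from translates of $F^*$ and $F^\circ$, and from the $F_H$ with $1\le|H|\le J$ and $\operatorname{diam}H\le d$. Up to translation only finitely many fillings occur. So their zones have diameter, measured in sites, at most some integer $\rho(d)\ge d$. With $R$ as in Lemma~\ref{lower}, define
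\[K_0=\max(R+2,\operatorname{diam}H^*),\qquad K_{i+1}=30A\rho(K_i),\qquad K=K_{J^2+1}.\]
Take $W$ from Lemma~\ref{route} and put $D=1000W$.

\emph{Groups of vacancies.} Extend the independent vacancies to all of $\Z^2$. Link two vacancies if their distance is at most $D$, and call the components \emph{clusters}. For a cluster of at most $J$ sites, there is a least $i\le J^2$ such that no distance between two of its sites lies in $(K_i,K_{i+1}]$. On this cluster, being within distance $K_i$ is an equivalence relation. Call its classes \emph{groups of scale $i$}. A group of scale $i$ has diameter at most $K_i$, and is at distance more than $K_{i+1}$ from all other vacancies. The rule defining groups commutes with translations and has bounded range.

Let $\Lambda'$ be the set of sites at distance more than $D$ from $\Z^2\setminus\Lambda$. A group is \emph{inner} if its root lies in $\Lambda'$. Sums over $G$ below are over inner groups.

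Let $\psi(q)$ be the expectation of the variable that equals $c(G)$ if the origin is the root of a group $G$, and zero otherwise. This variable depends on finitely many sites, so $\psi$ is a polynomial. There are four traps rooted at the origin, and a vacant trap with no other vacancy within distance $D$ is a group. So Lemma~\ref{small} gives $\psi(q)=4aq^3+O(q^4)$.

For large $L$, the following properties hold together with probability at least $1-L^{-9}$.

\smallskip\noindent
$(g1)$ No square of diameter $(\log L)^4$ that meets $\Lambda$ contains more than $J$ vacancies. In particular every vacancy of $\Lambda$ belongs to a group.

\smallskip\noindent
$(g2)$ For every rectangle in $\Lambda$ of diameter $\ell$, the sum of $\chi(G)+m(G)$ over all groups rooted in it has absolute value at most $C(1+\ell\sqrt q)\log L$.

\smallskip\noindent
$(g3)$ We have $|\sum_Gc(G)-L^2\psi(q)|\le CE_L$ and $|\sum_Gm(G)|\le CE_L$. At most $CE_L$ vacancies of $\Lambda$ lie outside the inner groups. At most $C(E_L+L^2q^{k+1})$ inner groups have more than $k$ sites.

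\smallskip\noindent
$(g4)$ Put $u=\lceil(1+L\sqrt q)^{1/2}\log L\rceil$ and divide $\Lambda$ into $u\times u$ nearly equal rectangles, called \emph{districts}. Call $x$ a \emph{slot for $H$} if the vacancies within distance $3D$ of $x$ are exactly $x+H$. Then in each district, the concentric rectangle of half the side lengths contains even and odd slots for both $H^*$ and $\emptyset$.
\smallskip

\emph{Proof of $(g1)$--$(g4)$}: A union bound shows that $(g1)$ fails with probability at most $CL^2(q(\log L)^8)^{J+1}\le L^{-10}$.

Let $(Y_x)$ be the translates of a bounded function of the vacancies in a bounded window, with $\Prob(Y_0\ne0)\le p$. Splitting $\Z^2$ into boundedly many residue classes makes the variables in each class independent. Apply Bernstein's inequality to each class, and note that $|\chi(Q)|\le1$ for a rectangle $Q$. With probability at least $1-L^{-10}$ we get, for all rectangles $Q\subset\Lambda$,
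\begin{equation}\label{bern}
\Big|\sum_{x\in Q}(Y_x-\E Y_x)\Big|+\Big|\sum_{x\in Q}\chi(x)Y_x\Big|\le C\big(1+\sqrt{p|Q|}\big)\log L.
\end{equation}

For $(g2)$, let $Y_x=\chi(x)(\chi(G)+m(G))$ if $x$ is the root of a group $G$, and let $Y_x=0$ otherwise. By (\ref{cov}) these are translates of one function, and we may take $p=q$.

For $(g3)$, use $c(G)$ and $\chi(x)m(G)$ in the same way. They vanish for $|G|\le2$, so we may take $p=Cq^3$. Also use the indicator of $|G|>k$, with $p=Cq^{k+1}$. By $(g1)$, the vacancies of $\Lambda$ outside the inner groups lie in four boundary strips of width $2D$. Apply (\ref{bern}) to the vacancy indicators in these strips.

For $(g4)$, note first that
\begin{equation}\label{usmall}
u^2/L\le L^{-\epsilon/3}
\end{equation}
for large $L$. The central rectangle of a district contains at least $L^2/(Cu^2)$ sites of a given colour at mutual distances more than $6D$. These are slots for $H\in\{H^*,\emptyset\}$ independently, each with probability at least $q^{|H|}/2$. We have $L^2/u^2\ge L$. If $j\ge1$, we also have $L^2q^j/u^2\ge L^\epsilon/(C(\log L)^2)$. So $(g4)$ fails with probability smaller than any power of $1/L$. \qed

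\emph{Proof of (\ref{low})}: For inner groups $G$, the rectangles $Q_{R+1}(G)$ are disjoint, lie in $\Lambda$, and contain no vacancies other than those of $G$. Let $\tau$ be an optimal cycle and let $\mu'=\pm\mu$. By (\ref{cons}), its length is $|V|+\mu'\chi(V)+\sum_{e\in\tau}w_{\mu'}(e)$. Since $w_{\mu'}\ge0$, Lemma~\ref{lower} gives
\begin{equation}\label{det}
T(V)\ge|V|+\mu'\chi(V)+\sum_{G:\,|G|\le k}\big(c(G)-\mu'm(G)\big).
\end{equation}
This holds for every configuration with $|V|\ge3$. Give $\mu'$ the sign of $\chi(V)$ and use $(g3)$. \qed

\emph{Proof of (\ref{up})}: Suppose first that $L$ is even. Give each inner group $G$ the ordinary patch obtained from $F_G$, marked at its root. By (\ref{flux}) the total flux is $-2\Xi$, where
\[\Xi=-\sum_G\big(\chi(G)+m(G)\big).\]
By $(g2)$ we have $|\Xi|\le u^2$, and by $(g3)$ we have $|\Xi-\chi(V)|\le CE_L$.

We now add total charge $\Xi$. At a slot $x$ for $H^*$ we may use the patch of $F^*+x$, marked at $x$. It replaces the patch of the group $H^*+x$, or is a new patch if $H^*=\emptyset$. This adds charge $\chi(x)\Delta$ at extra cost at most $\nu|\Delta|$. Make $\lfloor|\Xi|/|\Delta|\rfloor$ such changes, at slots of the appropriate colour. Supply the remaining charge by fewer than $|\Delta|$ translates of $F^\circ$ at slots for $\emptyset$. By $(g4)$, all these slots can be taken in the central rectangles of distinct districts. The total flux is now zero, and the total cost is at most
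\begin{equation}\label{totcost}
\sum_Gc(G)+\nu|\Xi|+a|\Delta|.
\end{equation}

We check the conditions of Lemma~\ref{route}. By $(g1)$, at most $J+1$ zones lie within a bounded distance of a tile, which gives $(r1)$. Condition $(r3)$ follows from the definition of $\Lambda'$ and the position of the slots.

Zones belonging to different clusters are more than $20W$ tiles apart, and the zone at a chosen slot is that far from all others. Within a cluster all groups have the same scale $i$. Their zones have size at most $\rho(K_i)/9$, and are at least $(30A-2)\rho(K_i)/18$ tiles apart. This gives $(r2)$.

For $(r4)$, consider a rectangle in $\Lambda$ of diameter $\ell$. If $\ell\le(\log L)^4$, its flux before the changes is at most $8J^2$ in absolute value, by $(g1)$, (\ref{cov}) and (\ref{flux}). For larger $\ell$ it is at most $\ell/(2(\log L)^2)$, by $(g2)$. The rectangle meets at most $8+8\ell u^2/L$ districts, and each change alters the flux by at most $2|\Delta|$. So $(r4)$ follows from (\ref{usmall}) and the choice of $A$.

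Lemma~\ref{route} gives a cycle on $V^+=\Lambda\setminus\bigcup_GG$ whose cost is bounded by (\ref{totcost}). We have $V\subset V^+$ and $|V^+\setminus V|\le CE_L$. Skipping sites does not increase the length, so (\ref{up}) follows.

If $L$ is odd, apply Lemma~\ref{route} to the same patches in $\{1,\ldots,L-1\}^2$. Replace each block side on the top and right boundaries by a detour of three unit edges through two new sites. Then insert $(L,L)$ at extra length at most two, and conclude as before. \qed

\section{Proof of Theorem~\ref{thm1}}\label{pf1}

For $M\in(0,1)$ define
\begin{equation}\label{gamma}
\gamma(M)=g_k\quad\text{if}\quad\frac1{2k+1}<M\le\frac1{2k-1},\qquad k\ge1.
\end{equation}
By (\ref{gvals}), this is a nondecreasing step function that satisfies (\ref{gamvals}) and has its jumps in the stated set.

Write $q=q_n$ and $\sigma=L\sqrt q$. By (\ref{cond}),
\[q=L^{-2M+o(1)},\qquad\sigma=L^{1-M+o(1)}.\]
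Let $V_n\subset\Lambda$ be the set of occupied cities. We prove three estimates. The first is that, whenever $|V_n|\ge3$,
\begin{equation}\label{red}
|TSPC_n-(r_n+s_n)T(V_n)|\le7r_n\sqrt{nN}=o(\sigma_n).
\end{equation}
The second is that
\begin{equation}\label{clt}
\sigma^{-1}\big(|V_n|-N(1-q),\ \chi(V_n)\big)\longrightarrow(\xi_1,\xi_2)
\end{equation}
in distribution, with both coordinates uniformly integrable. The third is that, with $Y_n=|V_n|+\gamma(M)|\chi(V_n)|$,
\begin{equation}\label{l1}
\E\big|(T(V_n)-\E T(V_n))-(Y_n-\E Y_n)\big|=o(\sigma).
\end{equation}
The event $|V_n|\le2$ has probability at most $N^2(2/N)^n$ and is negligible. Since $\E|\xi_2|=\sqrt{2/\pi}$, the three estimates imply (\ref{limit}).

\emph{Proof of (\ref{red})}: Choose one node in each occupied city. Moving these nodes to the centres of their cities changes the length of any cycle through them by at most $\sqrt2r_nN$. Adding nodes cannot shorten the optimal cycle, so $TSPC_n\ge(r_n+s_n)T(V_n)-\sqrt2r_nN$.

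For the other direction, any $m$ points in a square of side $r$ lie on a closed walk of length at most $5r\sqrt m$. This is the usual strips estimate; see Section~2 of Ganesan (2018). Attach such a walk at each chosen node and skip repeated nodes. By the Cauchy--Schwarz inequality this adds at most $5r_n\sqrt{nN}$. Since $N\le n$ for large $n$, the inequality in (\ref{red}) follows. The last equality follows from (\ref{cond}). \qed

\emph{Proof of (\ref{clt})}: Extend the nodes to an infinite independent sequence. Let $n'$ be an independent Poisson variable with mean $n$, and let $V=V_{n'}$. Then $V$ is the diluted lattice with vacancy probability $q$. The numbers of even and odd vacancies are independent Binomial variables, each with variance $(1+o(1))\sigma^2/2$. So (\ref{clt}) holds for $V$, with bounded second moments.

The sets $V_n$ and $V$ are nested. Separating the cases $|n-n'|\le N$ and $|n-n'|>N$, and using Chebyshev's inequality for the second, we get
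\[\E|V_n\triangle V|=N\,\E\left|\Big(1-\frac1N\Big)^n-\Big(1-\frac1N\Big)^{n'}\right|\le eq\sqrt n+\frac nN=o(\sigma).\]
This transfers both assertions to $V_n$. \qed

\emph{Proof of (\ref{l1})}: Let $k$ be as in (\ref{gamma}). Put $j=k$ if $M<1/(2k-1)$ and $j=k-1$ otherwise. Since $M$ is not a jump, $g_j=g_k=\gamma(M)$. Also $M(2j-1)<1<M(2k+1)$. Hence the conditions on $q$ in Lemma~\ref{approx} hold for a small $\epsilon>0$, and
\[E_L+L^2q^{k+1}=o(\sigma).\]

Fix $\eta\in(0,1)$ and apply Lemma~\ref{approx} with $\mu=(1-\eta)\gamma(M)$ and $\nu=\gamma(M)+\eta$. By Stirling's formula, $\Prob(n'=n)\ge L^{-2}$ for large $n$. So (\ref{low}) and (\ref{up}) hold for $V_n$ with probability at least $1-L^{-7}$. On the exceptional event, $T(V_n)$, $Y_n$ and $L^2\psi(q)$ are all $O(L^2)$. Therefore
\[\E\big|T(V_n)-Y_n-L^2\psi(q)\big|\le\eta\,\E|\chi(V_n)|+o(\sigma)\le\eta\sigma+o(\sigma).\]
Centring removes the deterministic term $L^2\psi(q)$ and at most doubles this bound. Since $\eta$ is arbitrary, (\ref{l1}) follows. \qed

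\section{Proof of Theorem~\ref{thm2}}\label{pf2}

\emph{Proof of $(a)$}: Write $t_L(q)=L^{-2}\E T(V)$. Cover a large square by translates of $\Lambda$ and join their optimal cycles, at extra length $O(L)$ per translate. This gives $\limsup_{L'\to\infty}t_{L'}(q)\le t_L(q)+C/L$. So $t(q)=\lim_Lt_L(q)=(1-q)\alpha(q)$ exists, and
\begin{equation}\label{sub}
t(q)\le t_L(q)+C/L.
\end{equation}

Fix $k\ge3$. Use Lemma~\ref{approx} with this $k$ and with $\epsilon=1/(k+2)$, $j=0$, $\mu=0$ and $\nu=1$. For small $q$ put $L=\lfloor q^{-(k+2)}\rfloor$. Take expectations in (\ref{up}), using $\E|\chi(V)|\le L+1$ and the bound $T(V)=O(L^2)$ on the exceptional event. With (\ref{sub}) this gives
\[t(q)\le1-q+\psi(q)+C\frac{(\log L)^2}{L}\le1-q+\psi(q)+Cq^{k+1}.\]

The inequality (\ref{det}) needs no relation between $q$ and $L$. Take expectations there and let $L\to\infty$ with $q$ fixed. Groups of more than $k$ sites contribute $O(q^{k+1})$ to $\psi$, so
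\[t(q)\ge1-q+\psi(q)-Cq^{k+1}.\]
Thus $\alpha(q)=1+\psi(q)/(1-q)+O(q^{k+1})$. For every $k$ this gives an expansion to order $k$, and these expansions are necessarily consistent. Since $\psi(q)=4aq^3+O(q^4)$, we obtain (\ref{alpha}). \qed

\emph{Proof of $(b)$}: Use the construction in the proof of Lemma~\ref{approx} with $\epsilon=1/2$, $j=0$, $k=3$, $\mu=0$ and $\nu=1$. Then $H^*=\emptyset$, $F^*=F^\circ$ and $\Delta=1$. Besides $(g1)$--$(g4)$, assume the following.

\smallskip\noindent
$(g5)$ Every group rooted in $\Lambda$ has at most three sites. Every vacancy of $\Lambda$ within distance $2D$ of $\Z^2\setminus\Lambda$ is a cluster by itself, and is at distance more than $10D$ from the corners.
\smallskip

By a union bound, $(g5)$ fails with probability $O(L^2q^4+Lq^2+q)=o(1)$. When all five properties hold, the vacancies of $\Lambda$ consist of the inner groups and of isolated sites in $\Lambda\setminus\Lambda'$. The sites of $P$ are exactly the centres of those inner groups that are traps. By Lemma~\ref{small},
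\[\sum_Gc(G)=a|P|,\qquad\sum_Gm(G)=\chi(P).\]

For the upper bound, give the inner groups their ordinary patches and give each remaining vacancy an edge patch. Since $\chi(\Lambda)=0$, the total flux is $2\chi(P)-2\chi(V)=-2\chi(V\setminus P)$. Cancel it with $|\chi(V\setminus P)|$ translates of $F^\circ$, placed as before. The edge patches are isolated and far from the corners, and $(g2)$ includes their fluxes. So $(r1)$--$(r4)$ hold exactly as in the proof of (\ref{up}). Lemma~\ref{route} gives a spanning cycle on $V$ of cost $a|P|+a|\chi(V\setminus P)|$.

For the lower bound, let $\mu'=\pm a$. Every long edge $e$ satisfies
\[w_{\mu'}(e)\ge\sum_{v\in e\cap P}\big(a-\mu'\chi(v)\big).\]
If one end of $e$ is in $P$, this follows from (\ref{pend}). If both ends are in $P$, they are centres of different groups. Then $|e|\ge4$, and $w_{\mu'}(e)\ge3-a>4a$.

A spanning cycle $\tau$ has a long edge at each site of $P$. Summing over its edges and using (\ref{cons}) gives
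\[c(\tau)\ge a|P|+\mu'\chi(V\setminus P).\]
Choosing the sign of $\mu'$ proves (\ref{exact}). \qed

\emph{Proof of $(c)$}: Put $q=2t/L^2=O(L^{-2/3})$. The model is the diluted lattice conditioned on having $t$ vacancies of each colour in $\Lambda$. Since $t$ is a mode of the Binomial distribution with parameters $L^2/2$ and $q$, this event has probability at least $L^{-4}$. Hence $(g1)$--$(g4)$ still hold with probability tending to one. After conditioning, any $i$ given sites are all vacant with probability at most $q^i$, so the bound for $(g5)$ also remains valid.

Thus (\ref{exact}) holds with high probability, and now $\chi(V)=0$. The grid graph on $V$ is Hamiltonian exactly when $T(V)=|V|$. Up to an event of vanishing probability, this happens exactly when $\Lambda$ contains no vacant trap.

There are $(4+o(1))L^2$ traps in $\Lambda$, and $L^2q^3\to\lambda^3$. If $\lambda=0$, the first moment bound finishes the proof. If $\lambda>0$, then for each fixed $i$, any $i$ given sites are all vacant with probability $(1+o(1))q^i$.

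Consider the $h$th factorial moment of the number of vacant traps. Tuples of disjoint traps contribute $(4\lambda^3)^h+o(1)$. Split any other tuple into components of overlapping traps. Each component contributes a bounded factor. At least one component covers four or more sites and contributes $O(L^2q^4)=o(1)$. So the number of vacant traps converges to a Poisson variable with mean $4\lambda^3$, and (\ref{ham}) follows. \qed

\end{document}
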